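# The Efficient Learnability of Simple Languages in Dependence on the Hypothesis Space

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how polynomial-time PAC learnability depends on the hypothesis space when the targets are as simple as DNF formulas. Learners and adversaries may be non-uniform. Assume that the class of all DNF formulas is hard to learn, and that one-way functions and non-interactive zero-knowledge proofs exist. We prove that for *every* family of languages with polynomial-time membership there is a family of DNF formulas that is learnable with respect to exactly the same hypothesis spaces, among those with mild closure properties.

Under the same assumptions, one such space can replace another on DNF targets if and only if there is an approximate compiler between them, and every additional level of circuit depth increases the learning power. Moreover, some family of DNF formulas is identified from one positive example by a circuit, but is learnable only with respect to spaces whose projections approximate all circuits. For Boolean formulas and for nondeterministic automata we obtain a learnable family that requires such spaces under the sole assumption that the whole class is hard to learn. Finally, without any assumption, we answer a question of Lange and Zeugmann on strong-monotonic learning in the limit.

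## 1. Introduction

Since the work of Gold (1967) and Valiant (1984), a recurring question of learning theory has been how much a learner gains from hypotheses outside the target family. Lange and Zeugmann (1993) studied it systematically for indexed families of recursive languages. The hypothesis space is irrelevant for finite learning and for learning in the limit, but it matters under monotonicity demands. They explained this dependence in terms of compilers between hypothesis spaces, and they asked which languages must be added to a space to obtain the best learners.

We pursue these questions for learners that are required to be *efficient*. The learner receives random labelled examples of an unknown language. In polynomial time it has to output a grammar from a prescribed space that classifies most further examples correctly. Our aim is to find out *how much more complicated than the targets the hypotheses may have to be*.

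The classical examples suggest that little is needed. Two-term DNF formulas cannot be learnt by two-term DNF formulas unless NP = RP, but conjunctions of short clauses suffice (cf. Pitt and Valiant, 1988). Later lower bounds exclude further shallow hypotheses, such as unions of halfspaces or functions of a few halfspaces (cf. Alekhnovich et al., 2008; Ghoshal and Saket, 2021). The usual cryptographic lower bounds exclude all hypothesis spaces at once, and so do not separate them (cf. Kearns and Valiant, 1994). The closest result known to us is due to Garg et al. (2022). They show under cryptographic assumptions that efficient learners may need more parameters than inefficient ones. This concerns the length of the hypotheses rather than their kind.

We show that simple targets may require hypotheses of every kind. The assumptions in Sections 3 and 4 are that DNF formulas are hard to learn and that one-way functions and non-interactive zero-knowledge proofs exist, all in the non-uniform sense.

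First, we prove a transfer theorem. Every learning problem is equivalent to learning some family of DNF formulas, simultaneously for all hypothesis spaces with mild closure properties (cf. Theorem 1). Thus lower bounds on what a space can *approximate* become lower bounds on what it can *learn*, although it contains all the targets. In particular, circuit depth yields an infinite hierarchy.

Next, we characterize when one such space is as good as another on DNF targets. This happens exactly when there is an approximate compiler (cf. Theorem 3). Consequently, one learnable family of DNF formulas requires a space that can approximate every circuit after a substitution of variables (cf. Theorem 4). Unless all of P has polynomial-size circuits of polylogarithmic depth, this excludes formulas, automata and context-free grammars.

Finally, we remove the cryptographic assumptions when the targets are Boolean formulas or nondeterministic automata. Either the whole class is efficiently learnable for infinitely many sizes, or it has a learnable subfamily that requires such a universal space (cf. Theorem 5).

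Section 2 provides definitions and tools. Section 3 contains the transfer theorem and the separations, and Section 4 treats compilers. Section 5 gives the construction without cryptography. Section 6 returns to learning in the limit and lists open problems. References are collected in Section 7.

## 2. Preliminaries

A *hypothesis space* $\mathcal G$ is a set of binary strings, called *grammars*. Each grammar $g$ describes a language $L(g)\subseteq\{0,1\}^{n(g)}$, where $n(g)\le |g|$. We require that "$g\in\mathcal G$", the number $n(g)$, and "$x\in L(g)$" be computable in polynomial time. We write $g(x)$ for the characteristic function of $L(g)$. A *family* is any subset of a hypothesis space.

By $DNF$, $FORM$, $NFA$ and $CIRC$ we denote the spaces of DNF formulas, Boolean formulas, nondeterministic finite automata, and circuits of fan-in two. $AC_d$ is the space of AND/OR circuits of depth $d$ and unbounded fan-in over literals and constants. In each case a grammar begins with $n$ in unary.

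A *projection* is a map $\rho:\{0,1\}^n\to\{0,1\}^N$ in which each output bit is a constant or a literal. The space $pr(\mathcal G)$ consists of all pairs $(g,\rho)$ with $g\in\mathcal G$. Such a pair describes the function $x\mapsto g(\rho(x))$.

**Definition 1.** *$\mathcal G$ is closed under projections iff grammars of $pr(\mathcal G)$ can be converted in polynomial time into equivalent grammars of $\mathcal G$. It is normal iff, in addition, grammars for $\delta$ and for $(\mu\wedge g)\vee\delta$ can be computed in polynomial time from any DNF formula $\delta$, monomial $\mu$ and $g\in\mathcal G$.*

For example, $DNF$, $FORM$ and $CIRC$ are normal. So is the space of those circuits in $AC_d$, $d\ge2$, whose output gate is an OR of ANDs.

A *task* $\mathcal T$ is a set of pairs $(\ell,c)$. Here $c$ is a grammar from some fixed space, and $\ell$ is a string with $|\ell|\le|c|$, called the *hint*. A family is regarded as a task with empty hints. The number $\varepsilon$ is always the reciprocal of an integer.

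**Definition 2. (Valiant, 1984)** *$\mathcal T\in PAC(\mathcal G)$ iff there is a polynomial $q$ such that for all $n\le s$ and all $\varepsilon$ some randomized circuit $M$ of size $q(s/\varepsilon)$ has the following property. Let $(\ell,c)\in\mathcal T$ with $n(c)=n$ and $|c|\le s$, and let $D$ be any distribution on $\{0,1\}^n$. Given $\ell$ and independent examples $(x,c(x))$ with $x\sim D$, the circuit $M$ outputs $g$ such that*
$$\Pr[g(x)\ne c(x)]\le\varepsilon .$$
*This probability, called the error, is taken over the examples, the coins and a fresh $x\sim D$. An output that is not a grammar of $\mathcal G$ for length $n$ counts as wrong.*

A family is *learnable* iff it belongs to $PAC(CIRC)$. Our lower bounds hold for non-uniform learners, while the learners exhibited in the separations are uniform.

**Definition 3. (cf. Gold, 1967)** *A family $\mathcal L$ is identified at once with respect to $\mathcal G$ iff a deterministic polynomial-time algorithm maps every string of $L(c)$, for every $c\in\mathcal L$, to a grammar of $\mathcal G$ for $L(c)$.*

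For normal $\mathcal G$ this implies $\mathcal L\in PAC(\mathcal G)$. One draws $1/\varepsilon$ examples and guesses the empty language if none is positive.

For a space $\mathcal B$, let $\mathcal B_\lambda$ be the set of its grammars of length at most $\lambda$. We regard them as functions on $\{0,1\}^\lambda$ that ignore surplus bits.

**Definition 4.** *$\mathcal B$ is hard iff, for every $k$ and almost all $\lambda$, no randomized circuit of size $\lambda^k$ learns $\mathcal B_\lambda$ with respect to $CIRC$ with error $1/4$.*

Evidence that $DNF$ is hard comes from random satisfiability, local pseudorandom generators, and subexponential learning with errors (cf. Daniely and Shalev-Shwartz, 2016; Daniely and Vardi, 2021; Vardi, 2026). For $FORM$ and $NFA$ it comes from factoring (cf. Kearns and Valiant, 1994).

A function of $\lambda$ is *negligible* iff it is $\lambda^{-\omega(1)}$. *Indistinguishable* means that polynomial-size circuits have negligible advantage.

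**Assumption (Z).**

1. There is a polynomial-time map $\Gamma:\{0,1\}^\lambda\to\{0,1\}^{3\lambda}$ whose value at a random seed is indistinguishable from a random string.
2. Every NP relation has a non-interactive zero-knowledge proof system for statements of any fixed polynomial length in $\lambda$. It consists of polynomial-time algorithms that generate a reference string $\sigma$, produce proofs from witnesses, and deterministically verify proofs. Honest proofs are accepted. Except with negligible probability $\sigma$ is *sound*, i.e., no false statement has an accepted proof. Finally, for any polynomially long list of statements with witnesses, $\sigma$ together with the honest proofs is indistinguishable from the output of a polynomial-time simulator that receives the statements only.

Part 1 follows from one-way functions (cf. Håstad et al., 1999). Both parts follow from certified trapdoor permutations (cf. Feige, Lapidot and Shamir, 1999), and also from learning with errors (cf. Peikert and Shiehian, 2019).

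We close this section with two tools. The first lets a learner use *random advice*, i.e., a sample from a fixed distribution that need not be efficiently samplable.

**Proposition 1.** *Fix a task and $n\le s$. Suppose that a circuit drawn from some distribution over learners of size $U$ has average error at most $\varepsilon$ for every target and every $D$. Then, for every $\eta>0$, a single randomized circuit of size polynomial in $U$, $s$ and $1/\eta$ has error at most $\varepsilon+\eta$.*

*Proof.* The learners read at most $U$ examples. Let $R=\lceil 2(U+1)^2/\eta\rceil$. First consider only distributions $D$ that are uniform on a list of $R$ strings. There are $2^{O(sR)}$ choices of a target and such a list. By Hoeffding's inequality, some sequence of $O(sR/\eta^2)$ learners has average error at most $\varepsilon+\eta/2$ for all these choices. The new circuit runs a random member of this sequence.

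For arbitrary $D$, draw the list from $D$, and then draw the examples and the test string from the list. They are independent samples from $D$ unless a list position is repeated. This has probability at most $\eta/2$. q.e.d.

The second tool turns hardness of learning into encryption. The idea goes back to Blum et al. (1993), and the minimax argument follows Impagliazzo (1995).

A *key* is a triple $(f,W_0,W_1)$, where $f\in\mathcal B_\lambda$ and $W_b$ is a distribution on $f^{-1}(b)$. Let $\Pi$ be a distribution on keys and $y\in\{0,1\}^t$. We define $Enc(y)=(w_1,\dots,w_t)$ by drawing one key from $\Pi$ and then drawing $w_j\sim W_{y_j}$ independently.

**Proposition 2.** *Let $\mathcal B$ be hard, let $k\ge1$, and put $T=\lambda^k$. For almost all $\lambda$ there is a $\Pi$ such that, for all $t\le T$ and $y\in\{0,1\}^t$, no circuit of size $T$ distinguishes $Enc(y)$ from $Enc(0^t)$ with advantage greater than $1/T$.*

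*Proof.* Fix a $\lambda$ for which no such $\Pi$ exists, and put $\gamma=1/(2T^2)$. A *predictor* is a circuit of size at most $T+1$. It receives $T$ samples from $W_0$, $T$ samples from $W_1$, and a challenge from $W_b$ for a random bit $b$.

Given $\Pi$, take a successful distinguisher and change the bits of $y$ to zero one at a time. One of these changes has advantage at least $1/T^2$. Hence some predictor outputs $b$ with probability at least $1/2+\gamma$. There are only finitely many predictors. By the minimax theorem, some distribution over predictors achieves $1/2+\gamma$ for every key.

Now let $f\in\mathcal B_\lambda$, and let $W$ be any distribution. If $\Pr_W[f=1]$ differs from $1/2$ by at least $\gamma/2$, then a constant hypothesis has advantage $\gamma/2$ over guessing. Otherwise, $W$ is within statistical distance $\gamma/2$ of the even mixture of its conditional distributions $W_0$ and $W_1$. Both can be sampled from labelled examples. A random predictor with such samples wired in is then a hypothesis of expected advantage at least $\gamma/2$. Thus it has advantage at least $\gamma/4$ with probability at least $\gamma/2$.

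Generate polynomially many such hypotheses, add the two constants, and select the best on fresh examples. This is a weak learner with advantage $\gamma/8$. By Schapire (1990), it can be boosted to error $1/8$ with overhead polynomial in $1/\gamma$. The random predictors are random advice, so Proposition 1 gives a learner of size $T^{O(1)}$ and error $1/4$. Since $\mathcal B$ is hard, this happens for only finitely many $\lambda$. q.e.d.

## 3. Separations

Without time bounds, finite learning does not depend on the hypothesis space (cf. Lange and Zeugmann, 1993, Theorem 1). For efficient learning the picture is different. Let $\mathbf D(\mathcal G)$ be the collection of all subfamilies of $DNF$ in $PAC(\mathcal G)$, and let $\subset$ denote proper inclusion.

**Proposition 3.** *Assume (Z) and that $DNF$ is hard. Then*
$$\mathbf D(AC_2)\subset\mathbf D(AC_3)\subset\mathbf D(AC_4)\subset\dots\subset\mathbf D(FORM)\subseteq\mathbf D(CIRC).$$
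*The last inclusion is proper unless every language in P has polynomial-size formulas.*

We derive the proposition from the following transfer theorem.

**Theorem 1.** *Assume (Z) and that $DNF$ is hard. For every task $\mathcal T$ there is a family $\mathcal T^*\subseteq DNF$ such that, for every hypothesis space $\mathcal G$:*

1. *if $\mathcal G$ is normal and $\mathcal T\in PAC(\mathcal G)$, then $\mathcal T^*\in PAC(\mathcal G)$;*
2. *if $\mathcal T^*\in PAC(\mathcal G)$, then $\mathcal T\in PAC(pr(\mathcal G))$.*

*In particular, $\mathcal T$ and $\mathcal T^*$ are learnable with respect to the same normal spaces.*

*Proof.* An example will contain a string $x$, an encryption $w$ of its label, and a proof that the two agree. The target decrypts $w$, whereas a learner has to compute the label from $x$. Consistency proofs of this kind go back to Naor and Yung (1990). Angluin and Kharitonov (1995) placed computations inside examples so that a formula of depth two can check them.

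We use the commitments of Naor (1991). For $r\in\{0,1\}^{3\lambda}$, a bit $b$ and a seed $u$, let
$$Com_r(b;u)=\Gamma(u)\oplus b\cdot r .$$
Call $r$ *binding* iff it is not of the form $\Gamma(u)\oplus\Gamma(u')$. In this case $Com_r(b;u)$ determines $b$. A random $r$ is binding with probability at least $1-2^{-\lambda}$.

Let $(\ell,c)\in\mathcal T$, $n=n(c)$, $\lambda\ge|c|$ and $f\in DNF_\lambda$. A *header* is a string
$$p=(1^\lambda0,\;1^n0,\;\ell,\;\sigma,\;r_0,\dots,r_n,\;\alpha),$$
where $\sigma$ is a reference string and $\alpha$ is a bitwise commitment to $(c,f)$ under $r_0$. All components, here and below, are padded to lengths determined by $n$ and $\lambda$.

The proof system is used for statements $(r_0,\dots,r_n,\alpha,a_1,\dots,a_n,w)$ with the following NP meaning:

> $\alpha$ can be opened to a pair of grammars $(c',f')$, and each $a_i$ can be opened under $r_i$ to a bit $x'_i$, such that $f'(w)=c'(x')$.

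We consider strings of the form
$$z=p\;(a_1,\dots,a_n,w,\pi,\tau_0)\;(x_1,u_1,\tau_1)\cdots(x_n,u_n,\tau_n).$$
Let $V_p(z)$ express the following two conditions.

- $\tau_0$ lists the gate values of the circuit that verifies the proof $\pi$ of the above statement, and this circuit accepts.
- For $1\le i\le n$, the string $\tau_i$ lists the gate values of the circuit that tests $Com_{r_i}(x_i;u_i)=a_i$, and this circuit accepts.

Thus $V_p$ is a 3-CNF formula computable from $p$ in polynomial time. Let $\mu_p$ be the monomial stating that $z$ begins with $p$. We call $z$ *valid* iff it satisfies $\mu_p\wedge V_p$. Define
$$c^*(z)=\mu_p(z)\wedge\bigl(\neg V_p(z)\vee f(w)\bigr).$$
Distributing $\mu_p$ over the terms gives a DNF formula of size polynomial in $\lambda$. The family $\mathcal T^*$ consists of all these formulas for which $\sigma$ is sound and $r_0,\dots,r_n$ are binding. Let $\delta_p$ be the DNF formula for $\mu_p\wedge\neg V_p$.

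**Claim 1.** *Every $c^*\in\mathcal T^*$ is equivalent to $(\mu_p\wedge c(x))\vee\delta_p$.*

The two functions clearly agree on invalid strings. If $z$ is valid, then its statement is true by soundness. Since all $r_i$ are binding, $c'=c$, $f'=f$ and $x'=x$. Hence $f(w)=c(x)$. This proves the claim.

**Claim 2.** *Assertion 1 holds.*

Let $M$ learn $\mathcal T$ with respect to $\mathcal G$. We define:

$M^*$ = "Draw $4/\varepsilon$ examples. If none is positive, output the empty language. Otherwise read $p$ from a positive example and execute (A) and (B).

(A) Let $m$ be the number of examples that $M$ needs for the parameters $(n,\lambda,\varepsilon/4)$. Draw $\mathrm{poly}(m/\varepsilon)$ new examples. Run $M$ with hint $\ell$ on the $x$-parts and labels of the first $m$ valid ones.

(B) If there are enough valid examples and $M$ returns a grammar $g$ for length $n$, output $(\mu_p\wedge g(x))\vee\delta_p$. Otherwise output $\delta_p$."

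All outputs can be written in $\mathcal G$ by normality. If the positive strings have probability $\beta$, the first step contributes error $\beta(1-\beta)^{4/\varepsilon}\le\varepsilon/4$. By Claim 1, the outputs in (B) err only on valid strings.

If valid strings have probability at most $\varepsilon/4$, we are done. Otherwise, (A) finds enough of them except with probability $\varepsilon/4$. Their $x$-parts are independent, identically distributed, and labelled by $c$. So $M$ contributes error at most $\varepsilon/4$. This proves the claim.

For Assertion 2, let $\mathcal T^*\in PAC(\mathcal G)$ and fix $n\le\lambda$. The formulas with these parameters have a common number of variables and size polynomial in $\lambda$. Let $M^*$ now denote a learner for them with error $1/\lambda$, reading $m$ examples.

Fix $(\ell,c)\in\mathcal T$ with $n(c)=n$ and $|c|\le\lambda$, and fix a distribution $D$. We consider five experiments. Each draws $x^0,\dots,x^m$ independently from $D$ and builds a header $p$ and strings $z^0,\dots,z^m$. It then runs $M^*$ on the examples $(z^j,c(x^j))$, $1\le j\le m$. It *fails* unless the output is a grammar $g\in\mathcal G$ with $g(z^0)=c(x^0)$. The gate values $\tau_i$ are always computed from the other components.

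Apart from drawing the $x^j$, the key and the strings $w^j$, each experiment can be carried out in size polynomial in $\lambda$. Choose $k\ge2$ such that $\lambda^k$ exceeds this size and $m+1$. Only then choose $\Pi$ by Proposition 2.

- **Experiment 0.** Draw a key $(f,W_0,W_1)$ from $\Pi$. Generate $\sigma$ honestly, choose $r_0,\dots,r_n$ uniformly, and commit to $(c,f)$. To build $z^j$, commit to $x^j$ with fresh seeds, draw $w^j\sim W_{c(x^j)}$, and prove the statement honestly.
- **Experiment 1.** As before, but the simulator produces $\sigma$ and all $m+1$ proofs.
- **Experiment 2.** As before, but $\alpha$ is a commitment to a string of zeros.
- **Experiment 3.** As before, but every $w^j$ is drawn from $W_0$.
- **Experiment 4.** As before, but for $1\le i\le n$ choose seeds $u_{i,0},u_{i,1}$ and set $r_i=\Gamma(u_{i,0})\oplus\Gamma(u_{i,1})$. In $z^0$ use the seed $u_{i,b}$, where $b=x^0_i$.

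The last step is the equivocation of Di Crescenzo, Ishai and Ostrovsky (1998).

**Claim 3.** *There is a $\lambda_0$, independent of $n$, $(\ell,c)$ and $D$, such that Experiment 4 fails with probability at most $2/\lambda$ for all $\lambda\ge\lambda_0$.*

In Experiment 0 we have $c^*\in\mathcal T^*$ except with negligible probability. Given $p$ and the key, the $z^j$ are independent, identically distributed and valid. Moreover, $c^*(z^j)=f(w^j)=c(x^j)$. Hence Experiment 0 fails with probability at most $1/\lambda$ plus a negligible amount.

The statements and their witnesses do not depend on $\sigma$. Fixing them and applying zero knowledge, we see that Experiments 0 and 1 differ negligibly.

In Experiment 1 the seeds of $\alpha$ are used only to compute $\alpha$. Hence $\alpha$ is indistinguishable from a random string, whatever it commits to. So Experiments 1 and 2 differ negligibly.

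In Experiment 2 the key is used only to draw the $w^j$. For fixed $x^0,\dots,x^m$ these strings form $Enc(c(x^0)\cdots c(x^m))$, while in Experiment 3 they form $Enc(0^{m+1})$. By Proposition 2, the difference is at most $\lambda^{-k}$.

Finally, fix $x^0$ and let $b=x_i^0$. In Experiment 4 the seed $u_{i,1-b}$ is used only through $\Gamma(u_{i,1-b})$ in the definition of $r_i$. Replacing these $n$ values by random strings gives Experiment 3. Again the difference is negligible.

In each comparison, the unchanged inefficient choices can be fixed and wired into the distinguisher. All distinguishers therefore obey one polynomial size bound, and the estimates are uniform in $n$, $(\ell,c)$ and $D$. This proves the claim.

In Experiment 4 the commitments in $z^0$ are $a_i=\Gamma(u_{i,0})$, whatever $x^0_i$ is. Thus $p$, the training examples and the block $(a_1,\dots,a_n,w,\pi,\tau_0)$ of $z^0$ are generated without $x^0$. The block $(x_i,u_i,\tau_i)$ depends on $x^0$ only through the bit $x^0_i$. Consequently, $z^0=\rho(x^0)$ for a projection $\rho$ that is computed without $x^0$. Furthermore, $c$ enters only through the labels.

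We obtain a learner for $\mathcal T$. It takes $Enc(0^{m+1})$ as random advice, carries out Experiment 4 on its own hint and examples, and outputs $(g,\rho)$. Its error is the failure probability of Experiment 4. For $\lambda=\max\{s,4/\varepsilon,\lambda_0\}$ this is at most $\varepsilon/2$. Proposition 1 with $\eta=\varepsilon/2$ yields Assertion 2. q.e.d.

For a hypothesis space $\mathcal H$, let $\mathcal T_{\mathcal H}=\{(h,h)\mid h\in\mathcal H\}$. In this task the learner is told the target and only has to rewrite it.

**Theorem 2.** *Assume (Z) and that $DNF$ is hard. For every normal space $\mathcal H$ there is a family $\mathcal L_{\mathcal H}\subseteq DNF$ such that*

1. *$\mathcal L_{\mathcal H}$ is identified at once with respect to $\mathcal H$;*
2. *for every $\mathcal G$, if $\mathcal L_{\mathcal H}\in PAC(\mathcal G)$, then $\mathcal T_{\mathcal H}\in PAC(pr(\mathcal G))$.*

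*Proof.* Let $\mathcal L_{\mathcal H}=\mathcal T_{\mathcal H}^*$. Every positive example begins with $p$, and $p$ contains the hint $h$. By Claim 1 above, $(\mu_p\wedge h(x))\vee\delta_p$ describes the target exactly. Normality converts it into a grammar of $\mathcal H$. Assertion 2 is part of Theorem 1. q.e.d.

*Proof of Proposition 3.* The inclusions are immediate. Let $d\ge2$. Håstad et al. (2017) give functions with formulas of depth $d+1$ and linear size that agree with any polynomial-size circuits of depth $d$ on at most a $1/2+o(1)$ fraction of all inputs. Negating if necessary, we may assume that the top gate is an OR.

Let $\mathcal H$ be the normal space of circuits of depth $d+1$ whose output gate is an OR of ANDs. Then $\mathcal L_{\mathcal H}\in\mathbf D(AC_{d+1})$. Suppose that $\mathcal L_{\mathcal H}\in\mathbf D(AC_d)$. Since $AC_d$ is closed under projections, Theorem 2 gives $\mathcal T_{\mathcal H}\in PAC(AC_d)$. Taking $D$ uniform and $\varepsilon=1/4$ contradicts the cited bound.

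The statement about the last inclusion follows from Theorem 4 and Proposition 4 below. q.e.d.

## 4. Approximate Compilers

Lange and Zeugmann (1993, Theorem 10) showed that monotonic limiting recursive compilers determine when class preserving strong-monotonic learning can be made exact. The corresponding notion for efficient learning is the following.

**Definition 5.** *An approximate compiler from $\mathcal H$ into $\mathcal G$ is a learner witnessing $\mathcal T_{\mathcal H}\in PAC(\mathcal G)$.*

A compiler has to handle every grammar of $\mathcal H$, including those far more complicated than any DNF formula. Nevertheless, it is necessary even when only DNF formulas are to be learnt.

**Theorem 3.** *Assume (Z) and that $DNF$ is hard. Let $\mathcal H$ be normal and let $\mathcal G$ be closed under projections. Then the following are equivalent:*

1. *there is an approximate compiler from $\mathcal H$ into $\mathcal G$;*
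2. *every family in $PAC(\mathcal H)$ belongs to $PAC(\mathcal G)$;*
3. *$\mathbf D(\mathcal H)\subseteq\mathbf D(\mathcal G)$;*
4. *$\mathcal L_{\mathcal H}\in PAC(\mathcal G)$.*

*Proof.* Assume 1. Given a family in $PAC(\mathcal H)$, first learn a grammar $h\in\mathcal H$ with error $\varepsilon/2$. Then run the compiler with error $\varepsilon/2$ on $h$ and on fresh examples relabelled by $h$. This proves 2.

Clearly, 2 implies 3. By the two assertions of Theorem 2, 3 implies 4, and 4 implies 1. q.e.d.

For $\mathcal H=CIRC$, the existence of a compiler depends on expressive power alone.

**Definition 6.** *$\mathcal G$ is universal iff there is a polynomial $q$ such that, for every $c\in CIRC$, every distribution $D$ and every $\varepsilon$, some grammar of $pr(\mathcal G)$ of length at most $q(|c|/\varepsilon)$ differs from $c$ with probability at most $\varepsilon$ under $D$.*

**Proposition 4.** *$\mathcal G$ is universal iff there is an approximate compiler from $CIRC$ into $pr(\mathcal G)$. In this case every circuit $c$ is equivalent to a majority of $O(n(c))$ grammars of $pr(\mathcal G)$, each of length polynomial in $|c|$.*

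*Proof.* A compiler of error $\varepsilon$ has some output of error at most $\varepsilon$. Hence its existence implies universality.

Conversely, let $\mathcal G$ be universal. Let $U(c,x)$ be a polynomial-size circuit that evaluates descriptions $c$ of length at most $s$ on inputs $x$ of length $n$. By the minimax theorem, some distribution over short grammars of $pr(\mathcal G)$ errs with probability at most $\varepsilon/2$ on each single input of $U$. The compiler takes such a grammar as random advice and substitutes the description $c$. This is again a projection. Proposition 1 removes the random advice.

For the last assertion, apply the minimax theorem to $c$ with $\varepsilon=1/3$. By Hoeffding's inequality and a union bound, the majority of $O(n(c))$ independent grammars is correct on all inputs with positive probability. q.e.d.

**Theorem 4.** *Assume (Z) and that $DNF$ is hard. There is a family $\mathcal L\subseteq DNF$, identified at once with respect to $CIRC$, such that $\mathcal L\in PAC(\mathcal G)$ only if $\mathcal G$ is universal. Conversely, a universal space that is closed under projections suffices for every learnable family.*

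*Proof.* Take $\mathcal L=\mathcal L_{CIRC}$. The first assertion follows from Theorem 2 and Proposition 4. The second follows from Proposition 4 and Theorem 3. q.e.d.

Suppose that $\mathcal G$ is universal and that its membership problem is in NC. By Proposition 4, every language in P then has polynomial-size circuits of polylogarithmic depth. Unless this collapse occurs, the family in Theorem 4 cannot be learnt by formulas, finite automata, context-free grammars, or threshold circuits of any fixed polylogarithmic depth.

## 5. Universal Hypothesis Spaces without Cryptography

Zero-knowledge proofs were needed to keep inconsistent examples from misleading the learner. We now admit such examples, but label them so that every error they cause gives a linear equation about the secret grammar $f$. After polynomially many errors the learner recovers $f$. Consistent examples, on the other hand, keep $f$ hidden.

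The labelling uses inner products between subspace-evasive sets, as in the Ramsey graphs of Pudlák and Rödl (2004). The decoding by prefixes follows Guruswami and Xing (2012).

An *on-line learner* receives arbitrary strings one at a time. It predicts each label and is then told the correct one. A polynomial-time on-line learner with polynomially many mistakes yields a PAC learner with respect to $CIRC$ (cf. Littlestone, 1989).

**Theorem 5.** *Let $\mathcal B$ be $FORM$ or $NFA$. If $\mathcal B$ is hard, then there is a family $\mathcal K\subseteq\mathcal B$ such that*

1. *a deterministic polynomial-time on-line learner learns $\mathcal K$ with polynomially many mistakes;*
2. *$\mathcal K\in PAC(\mathcal G)$ only if $\mathcal G$ is universal.*

*Proof.* Fix $\lambda$ and put
$$\kappa=\lambda+1,\qquad N=\lambda^2,\qquad K=\kappa^2(N+2),\qquad d=K(N+1)+1 .$$
Pad every $f\in\mathcal B_\lambda$ by $10\cdots0$ to $\kappa$ bits. Identify $\mathbb F_{2^j}$ with $\mathbb F_2^j$, and embed shorter strings by appending zeros. For $u\in\mathbb F_{2^\kappa}$ let $E(u)=(1,u,\dots,u^{N+1})$. Writing $f_{\le i}$ for the prefix of length $i$, define
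$$C(f)=\bigl(E(f_{\le1}),\dots,E(f_{\le\kappa})\bigr)\in\mathbb F_2^K .$$

Call a polynomial $\varphi$ of degree less than $d$ over $\mathbb F_{2^K}$ *good* iff its values at any $d$ distinct strings $\nu\in\{0,1\}^N$ span a subspace of $\mathbb F_2^K$ of codimension at most $N$.

**Lemma 1.** *A good polynomial exists.*

A random polynomial takes independent uniform values at any $d$ distinct points. There are at most $2^{Nd}$ choices of the points and at most $2^{K(N+1)}$ subspaces of codimension $N+1$. Hence $\varphi$ fails to be good with probability at most
$$2^{Nd}\cdot2^{K(N+1)}\cdot2^{-(N+1)d}=1/2 .$$
This proves the lemma.

**Lemma 2.** *Let $\varphi$ be good. Given $d$ distinct strings $\nu$ and the bits $\langle\varphi(\nu),C(f)\rangle$, one can compute in polynomial time a list of at most $N+1$ strings that contains $f$.*

The given bits define a linear system for $C(f)$. Its solution set is an affine space of dimension at most $N$. Let $A_i$ be the image of this space in the $i$th block of coordinates. Then $A_i$ spans a linear space of dimension at most $N+1$.

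Any $N+2$ distinct vectors $E(u)$ form a Vandermonde matrix. They are therefore linearly independent, also over $\mathbb F_2$. So $A_i$ contains at most $N+1$ of them.

Start with the empty prefix. At stage $i$, extend each surviving prefix by one bit in both ways, and keep those $u$ with $E(u)\in A_i$. This test is Gaussian elimination. At most $N+1$ prefixes survive, and $f_{\le i}$ is among them. This proves the lemma.

We first treat $\mathcal B=FORM$. Let $c\in CIRC$ with $n=n(c)$ and $|c|\le\lambda$. Pad $c$ to exactly $\lambda$ nodes, of which the first $n$ are the inputs and the last is the output. Let $t(x)\in\{0,1\}^\lambda$ list the node values on input $x$.

A header $p$ consists of $\lambda$ and $n$ in unary, the circuit $c$, descriptions of the two fields, and a good $\varphi$. Its length is padded to depend only on $n$ and $\lambda$. A string is *well formed* iff it has the form
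$$z=p\;\nu\;\tau\;x,\qquad \nu=(w_1,\dots,w_\lambda)\in(\{0,1\}^\lambda)^\lambda,\quad x\in\{0,1\}^n,$$
where $\tau$ lists the gate values of a fixed circuit computing $\varphi(\nu)$.

For $f\in\mathcal B_\lambda$, the target $c_{p,f}$ rejects all strings that are not well formed. On the others it is defined by
$$c_{p,f}(z)=\begin{cases}f(w_\lambda),&\text{if }(f(w_1),\dots,f(w_\lambda))=t(x),\\ \langle\varphi(\nu),C(f)\rangle,&\text{otherwise.}\end{cases}$$
In the first case the value equals $c(x)$.

Well-formedness is a CNF condition. The case distinction is a conjunction of one local test for each node of $c$. The inner product is a parity of bits of $\tau$. Hence $c_{p,f}$ has a formula of size polynomial in $\lambda$. Let $\mathcal K$ consist of all these formulas.

**Claim 1.** *Assertion 1 holds.*

We define:

$M$ = "Predict 0 until the first mistake, and read $p$ from that string. From then on predict 0 on strings that are not well formed. On well formed strings follow (A) until $d$ strings $\nu$ are recorded. Afterwards follow (B).

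(A) If the string has been seen before, repeat its label. Otherwise, if $\nu$ is recorded with a bit $b$, predict $b$. Otherwise predict $c(x)$, and in case of a mistake record $\nu$ with the true label.

(B) Compute the list of Lemma 2 from the recorded pairs, and discard entries that are not grammars of $\mathcal B_\lambda$. Predict according to $c_{p,f'}$ for the first remaining entry $f'$. Delete that entry after a mistake."

If the prediction $c(x)$ is wrong, the second case in the definition of $c_{p,f}$ applies. So every recorded bit equals $\langle\varphi(\nu),C(f)\rangle$.

If a recorded bit gives a wrong prediction, the first case applies. Since $t(x)$ contains $x$, this is possible for at most one $x$ for each $\nu$. Thus (A) makes at most $2d$ mistakes. By Lemma 2, (B) makes at most $N$. The total is at most $1+2d+N$. This proves the claim.

**Claim 2.** *Assertion 2 holds.*

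Let $\mathcal K\in PAC(\mathcal G)$, and let $c$, $D$ and $\varepsilon$ be given. For $\lambda\ge|c|$ fix a header $p$. Take the learner for the corresponding parameters with error $1/\lambda$, reading $m$ examples.

Draw a key $(f,W_0,W_1)$ from a distribution $\Pi$ to be specified, and draw $x^0,\dots,x^m$ from $D$. Form well formed strings $z^j$ with last part $x^j$, drawing the $i$th component of $\nu^j$ from $W_{t_i(x^j)}$. Given the key, these strings are independent and identically distributed, and $c_{p,f}(z^j)=c(x^j)$. Hence, when trained on $z^1,\dots,z^m$, the learner outputs $g\in\mathcal G$ with $g(z^0)=c(x^0)$ except with probability $1/\lambda$.

The header does not involve $f$. So the key enters this experiment only through
$$(\nu^0,\dots,\nu^m)=Enc\bigl(t(x^0)\cdots t(x^m)\bigr).$$
For fixed $x^j$, the rest of the experiment has size polynomial in $\lambda$. Choose $k\ge1$ such that $\lambda^k$ exceeds this size and $\lambda(m+1)$, and take $\Pi$ from Proposition 2. This is possible for all $\lambda\ge\lambda_0$, where $\lambda_0$ does not depend on $c$ or $D$.

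Replace the encryption by $Enc(0^{\lambda(m+1)})$. The failure probability is then at most $2/\lambda$. Now $x^0$ is independent of $g$ and of the prefix $p\,\nu^0\tau^0$. Therefore, for some choice of $g$ and of this prefix, the function
$$x\mapsto g(p\,\nu^0\tau^0x)$$
differs from $c$ with probability at most $2/\lambda$ under $D$. It is described by a grammar of $pr(\mathcal G)$ of length polynomial in $\lambda$. Taking $\lambda=\max\{|c|,4/\varepsilon,\lambda_0\}$ proves the claim.

It remains to treat $\mathcal B=NFA$. Nondeterministic logarithmic space is closed under complement (cf. Immerman, 1988; Szelepcsényi, 1988). Hence $c_{p,f}$ can be computed in nondeterministic logarithmic space with $p$, $f$ and $C(f)$ as advice. Let $R=|z|^a$, for a constant $a$, bound the number of steps.

As in Pitt and Warmuth (1990), a polynomial-size automaton reading the repetition $z^R$ simulates one step on each copy of $z$. A second automaton accepts exactly those strings of length $R|z|$ that are not such repetitions, by guessing a position at which two adjacent blocks differ. We take their union as the target.

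The on-line learner recovers $|z|$ from the input length, predicts 1 on non-repetitions, and otherwise works as before. Claim 2 is unaffected, since $z\mapsto z^R$ is a projection. q.e.d.

## 6. Conclusions and Open Problems

Under the stated assumptions, the simplicity of the targets places no bound on the kind of hypotheses an efficient learner needs. Some complexity assumption is unavoidable. If NP has polynomial-size circuits, a shortest consistent DNF formula can be found efficiently, and every subfamily of $DNF$ is learnable with respect to $DNF$.

Without time bounds, the languages to be added can be chosen in a benign way. Lange and Zeugmann (1993) showed that a weak-monotonically learnable family can be enlarged to one that is weak-monotonically learnable with respect to itself. They left the strong-monotonic case open, and we know of no published answer.

An *indexed family* is a uniformly decidable sequence of non-empty languages. A *text* enumerates a language. A computable learner is *strong-monotonic* for a family iff, on every text for a member, its guesses describe an increasing chain of languages and converge to a correct index.

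**Theorem 6.** *Let $\mathcal L=(L_i)$ be an indexed family that is strong-monotonically learnable with respect to some uniformly decidable hypothesis space. Then $\mathcal L$ is contained in an indexed family that is strong-monotonically learnable with respect to itself.*

*Proof.* Identify strings with natural numbers. Consider the pairs $i\le n$ for which $T_{i,n}=L_i\cap[0,n]$ is non-empty. For $j=\min L_i,\dots,n$, feed the learner the largest element of $L_i$ not exceeding $j$. Let $H_{i,n}$ be the language of its last guess, or $\emptyset$ if there is none.

For fixed $i$ these inputs are initial segments of one text for $L_i$. So $H_{i,n}=L_i$ for large $n$. If $T_{i,n}\subseteq L\in\mathcal L$, the input extends to a text for $L$, and strong monotonicity gives $H_{i,n}\subseteq L$.

Call $X$ *closed* iff $T_{i,n}\subseteq X$ always implies $\{a\in H_{i,n}\mid a>n\}\subseteq X$. Let $cl(S)$ be the least closed superset of $S$. Whether $a\in cl(S)$ is determined by $S$, the finitely many pairs $i\le n<a$, and the elements of $cl(S)$ below $a$. Hence the sets $cl(S)$, for finite $S\neq\emptyset$, form an indexed family. It contains $\mathcal L$, since $L_i$ is closed and equals $cl(T_{i,n})$ for large $n$.

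The new learner keeps its guess $cl(S)$ while this contains all data. Initially, and whenever this fails, it lets $S$ be the set of data seen. Its guesses increase. On a text for $cl(S_0)$ they stay inside $cl(S_0)$, and the guess is correct and final once all of $S_0$ has been read. q.e.d.

Several problems remain open. First, we do not know whether (Z) can be removed for DNF targets. The proof of Theorem 5 uses parities and a case distinction that DNF formulas cannot express.

Second, deterministic automata behave differently. If a family of them is identified at once with respect to any space, the grammar obtained answers the membership queries of Angluin's (1987) algorithm. The family is then learnable by deterministic automata. We do not know whether some PAC learnable family of deterministic automata requires a universal space.

Finally, our families are constructed for the purpose, and we do not claim that their members can be recognized in polynomial time. It would be of interest to find a naturally occurring family of simple languages that requires deep hypotheses.
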